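# Dynamic Pricing on Resource Networks with Censored Demand and Adversarial Inventory: The Worst-Case Regret Exponent Is 4/5

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller whose products draw on $r$ shared resources. In each of $T$ rounds, an adversary reveals the inventory of every resource, the seller posts one price, and only sales are observed. For a single product, Zhang, Wang, and Luo (2026) proved that the minimax regret is $\widetilde\Theta(T^{2/3})$ when expected sales are nonincreasing in price. In their model, neither censoring nor adversarial inventory changes the exponent. We determine how far this extends. Under the same assumption, our algorithm Cover-EXP4 has regret $\widetilde O(T^{(4r+3)/(5r+4)})$ on every fixed network, while an explicit network with $3k+1$ resources forces regret $\Omega(T^{4k/(5k+2)})$. The worst exponent over networks with $r$ resources is therefore $4/5-\Theta(1/r)$. If the demand for each product also decreases with price, the supremum over all networks is exactly $3/4$. Finally, suppose that extra demand for one product never frees stock for another, as in every polymatroid network. Then a second algorithm, Tent-UCB, restores the optimal $\widetilde O(T^{2/3})$ rate for any number of resources and arbitrarily dependent demands.

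## 1 Introduction

A seller who does not know the demand curve has to learn it from the prices it posts. Without a parametric model, the optimal regret after $T$ rounds has exponent $2/3$ (Kleinberg and Leighton, 2003). Limited stock adds two difficulties: sales reveal demand only up to the inventory, and the best price moves when the inventory does. Xu et al. (2026) combined the two in a model where an adversary chooses the inventory, and Zhang et al. (2026) solved its nonparametric version. Their Threshold-UCB has regret $\widetilde O(T^{2/3})$, and their matching lower bound uses constant inventory and no censoring. For a single product, the two difficulties thus cost at most logarithmic factors.

Inventory, however, is often a vector. A chain charges one price in all its stores and fills online orders from what they have left. A grocer fixes a weekly price knowing the delivery schedule. A farm shop sells its crops both separately and in mixed boxes. In each case, revenue depends on the joint law of several demands, and the level at which one demand is censored depends on the others. Gridding an $r$-dimensional inventory, as in the Double-Grid-UCB baseline of Zhang et al., gives regret $\widetilde O(T^{(r+2)/(r+3)})$, whose exponent tends to one. We therefore ask:

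> *Is adversarial inventory still free when products share several resources? If not, how large can the regret exponent become?*

**Contributions.** Adversarial inventory can raise the exponent, but never to $4/5$, and no smaller ceiling holds for all networks.

- In Section 3.1, Cover-EXP4 attains $\widetilde O(T^{(4r+3)/(5r+4)})$ regret on every network, which improves on gridding for all $r\ge2$. It attains $\widetilde O(T^{3/4})$ if each product's demand decreases with price (Theorem 3.1).
- In Section 3.2, Tent-UCB attains the optimal $\widetilde O(T^{2/3})$ regret on *rival* networks, where extra demand for a product never leaves more stock for a later one (Theorem 3.3). The chain and the grocer are examples.
- In Section 4, we show that the limits $4/5$ and $3/4$ are both sharp, even if each product uses at most two resources and all inventories are announced in advance (Theorem 4.1).

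These results concern the exponent of $T$ for a fixed network. Constants and powers of $\log T$ depend on the network and can be large. We do not determine the exponent of each individual non-rival network.

### 1.1 Related Work

**Pricing with adversarial inventory.** The closest work is Zhang et al. (2026). We take from it the protocol, the benchmark, the price discretization, and the idea of pooling all rounds in which a demand event is visible. That paper and Xu et al. (2026) both treat one product. Pooling across contexts is also the subject of Balseiro et al. (2019).

**Learning on networks and from lost sales.** Our consumption matrix comes from network revenue management (Gallego and van Ryzin, 1997; Besbes and Zeevi, 2012), where one stock is spent over the whole horizon. Xu et al. (2025) learn a uniform price on a transportation network with linear, uncensored demand. Jiang et al. (2025) learn to reposition stock under censored, correlated demand, and Han et al. (2026) study contextual pricing and stocking of one product. In those three papers, the learner chooses the inventory. Multivariate Kaplan–Meier estimators (Dabrowska, 1988) assume i.i.d. censoring independent of the outcome, which fails here.

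**Techniques.** Gridding is standard for Lipschitz contextual bandits (Slivkins, 2014), and Foster and Rakhlin (2020) relate regret to metric entropy. Our cover rests on the known fact that multivariate distribution functions have entropy $\widetilde O(1/\epsilon)$ (Blei et al., 2007); we prove the version we need. Tent-UCB uses the anchored inclusion–exclusion decomposition (Kuo et al., 2010), range trees (Bentley, 1980), and a cutoff on visit counts like that of Ganchev et al. (2009). The last step of our lower bound is the usual argument with one good action per context (Auer et al., 2002; Agarwal et al., 2012). Its new part is a network whose sales hide that action.

## 2 Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Inequalities between vectors are coordinatewise. The symbols $O$ and $\Omega$ hide constants, and $\widetilde O$ also hides powers of $\log T$. All of these depend only on the network.

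**Problem setting.** A *network* is a known matrix $A\in\mathbb R_+^{r\times d}$ with no zero column. One unit of product $j$ uses $A_{ij}$ units of resource $i$. Products are served in the order $1,\dots,d$. Given demand $y\in\mathbb R_+^d$ and inventory $\gamma\in[0,1]^r$, the capacity left for product $j$, its sales, and total sales are

$$
\kappa_j(y,\gamma)=\min_{i:A_{ij}>0}\frac{\gamma_i-\sum_{l<j}A_{il}\,x_l(y,\gamma)}{A_{ij}},\qquad x_j=\min\{y_j,\kappa_j\},\qquad f=\sum_{j=1}^d x_j. \tag{1}
$$

No capacity exceeds $D=\max_j\min_{i:A_{ij}>0}1/A_{ij}$, so we may assume $y\in[0,D]^d$.

In round $t$, the environment reveals $\gamma_t\in[0,1]^r$, which may depend on past inventories, prices, and sales. The learner posts $p_t\in[0,1]$, possibly using fresh randomness. It observes the whole sales vector $X_t=x(Y_t(p_t),\gamma_t)$ and earns $p_t\sum_jX_{t,j}$. Fixed price ratios between products can be absorbed into their units.

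The random demand functions $Y_t(\cdot)$ have a common unknown law. Each is independent of everything up to and including the choice of $p_t$. The coordinates of $Y_t(p)$ may be arbitrarily dependent. Let $s(p,\gamma)=\mathbb E f(Y_t(p),\gamma)$ and $R(p,\gamma)=p\,s(p,\gamma)$.

The first assumption below is that of Zhang et al. and is always in force. The second is imposed only where stated.

**Assumption 2.1 (Monotone expected sales).** For all $\gamma\in[0,1]^r$, the function $s(\cdot,\gamma)$ is nonincreasing.

**Assumption 2.2 (Decreasing demand).** Almost surely, every coordinate of $Y_t(p)$ is nonincreasing in $p$.

**Goal.** We bound the expectation of

$$
\mathrm{Reg}_T=\sum_{t=1}^T\Big[\sup_{p\in[0,1]}R(p,\gamma_t)-R(p_t,\gamma_t)\Big].
$$

The *exponent* of a network is $\limsup_{T}\log(\text{minimax expected regret})/\log T$.

Both algorithms use the prices $p_m=(m-1)/K$ for $m\in[K+1]$. By Assumption 2.1, rounding a price down to this grid does not reduce expected sales, so it loses at most $dD/K$. Hence

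$$
\mathrm{Reg}_T\le\frac{dDT}{K}+\sum_{t=1}^T\Big[\max_{m}R(p_m,\gamma_t)-R(p_t,\gamma_t)\Big]. \tag{2}
$$

### 2.1 Relation to the single-product model of Zhang et al. (2026)

Their model, with prices and inventories normalized, is the case $A=(1)$. The following class turns out to behave like it.

**Definition 2.3.** A network is *rival* if every $\kappa_j(y,\gamma)$ is nonincreasing in $y$.

A network is rival whenever $\{x\ge0:Ax\le\gamma\}$ is a polymatroid for all $\gamma$. In a polymatroid, all maximal feasible vectors below $y$ have the same sum, and this sum is a submodular function of $y$ (Edmonds, 1970). Rule (1) produces such a vector, so $f(\cdot,\gamma)$ is submodular. Therefore

$$
\kappa_j=f((y_1,\dots,y_{j-1},D,0,\dots,0),\gamma)-f((y_1,\dots,y_{j-1},0,\dots,0),\gamma)
$$

is nonincreasing in $y$.

This covers every $0/1$ matrix whose row supports are pairwise nested or disjoint. The chain has one constraint per store and one on total sales. The grocer has one constraint on cumulative sales for each day.

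Mixed boxes can break rivalry. If products 1 and 2 share one resource and products 2 and 3 share another, then demand for product 1 can block product 2 and free stock for product 3.

## 3 Algorithm

We first treat arbitrary networks and then improve the rate on rival ones. Both analyses use one fact. Let $\mathcal L$ be the set of finite maxima of finite minima of affine functions of $(y,\gamma)$. By the distributive laws, $\mathcal L$ is closed under linear combinations, maxima, and minima. Thus (1) shows that $f\in\mathcal L$, and in particular that $f$ is Lipschitz.

### 3.1 Warm-Up: Cover-EXP4 with $\widetilde O(T^{(4r+3)/(5r+4)})$ expected regret

As a function of $y$, the gradient of $f$ is constant on a bounded number of polyhedra. Changing $\gamma$ shifts their facets but does not rotate them. The gradient of $s(p,\cdot)$ is therefore determined by the joint distribution function of finitely many fixed linear forms in demand. Such functions have entropy $\widetilde O(1/\epsilon)$ in every dimension.

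Lemma A.1 turns this into a finite set $\mathcal C$ of candidate sales functions $g(m,\gamma)$, one of which is uniformly close to $s(p_m,\gamma)$.

> **Algorithm 1: Cover-EXP4.** For each $g\in\mathcal C$, create an expert that recommends a maximizer of $p_m\,g(m,\gamma_t)$. Run EXP4 (Lemma C.1) on these experts, with revenue divided by $dD$ as the reward.

The algorithm takes exponential time. Its purpose is to locate the statistical limit.

**Theorem 3.1.** *On every network, Algorithm 1 with $K=\lceil T^{(r+1)/(5r+4)}\rceil$ satisfies*

$$
\mathbb E[\mathrm{Reg}_T]=\widetilde O\big(T^{(4r+3)/(5r+4)}\big).
$$

*Under Assumption 2.2, the smaller cover in Lemma A.1 and $K=\lceil T^{1/4}\rceil$ give $\mathbb E[\mathrm{Reg}_T]=\widetilde O(T^{3/4})$.*

The proof is in Appendix A.1.

### 3.2 Tent-UCB with $\widetilde O(T^{2/3})$ expected regret

**Why thresholds do not suffice.** Threshold-UCB writes expected sales as an integral of one-dimensional tail probabilities. On a network, marginal laws do not determine expected sales. One could keep a count for each cell of a $d$-dimensional demand grid, but every rarely observed cell would need its own bonus, and there are too many cells.

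**Our algorithm: Tent-UCB.** We first split total sales into parts that are visible wherever they are nonzero. For one product, the split is $\min\{y,\gamma\}=\gamma-(\gamma-y)_+$.

**Lemma 3.2.** *On a rival network, $f(y,\gamma)=f_\emptyset(\gamma)+\sum_\tau\omega_\tau\,\tau(y,\gamma)$. The sum has $O(1)$ terms, the $\omega_\tau$ are constants, and each $\tau$ is a "tent"*

$$
\tau(y,\gamma)=\Big(\min_{i\in[q]}\{b_i(\gamma)-\lambda_i(y)\}\Big)_+,
$$

*with affine functions satisfying $b_i<1$ and $0\le\lambda_i<1$ on their domains.*

*Each tent depends on $y$ only through some coordinates $j_1<\dots<j_k$. For $l\in[k]$, let $\mathcal R_l$ be the set of $i$ for which $\lambda_i$ depends only on $y_{j_1},\dots,y_{j_l}$. Suppose $\phi$ depends only on these $l$ coordinates and vanishes unless $\lambda_i(y)<b_i(\gamma)$ for all $i\in\mathcal R_l$. Then*

$$
\phi(x(y,\gamma))=\phi(y)\qquad\text{for all }y. \tag{3}
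$$

Next we build a tree for each tent. Let $J=2^{\lceil\log_2T\rceil}$, and consider the half-open dyadic subintervals of $[0,1)$ of length at least $1/J$. A *node* of level $l\in[k]$ is a tuple $v=(I_i)_{i\in\mathcal R_l}$ of such intervals. Its parent is its restriction to $\mathcal R_{l-1}$. Level 0 holds only the root, and the nodes of level $k$ are the leaves. For a node $v$ of level $l\ge1$, define:

- the *box* $B_v=\{y\in[0,D]^d:\lambda_i(y)\in I_i\text{ for all }i\in\mathcal R_l\}$;
- the *thickness* $h_v=\min_i|I_i|$;
- the *shadow* $\bar B_v$, the set of $y$ that agree with some point of $B_v$ on coordinates $j_1,\dots,j_{l-1}$.

Given $\gamma$, round each $b_i(\gamma)$ down to a multiple $\underline b_i$ of $1/J$. The binary expansion of $\underline b_i$ splits $[0,\underline b_i)$ into dyadic intervals whose lengths strictly decrease from left to right. There are none if $\underline b_i\le0$. A node is *active* if each of its intervals $I_i$ belongs to the $i$th split. The root is always active.

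For each price, let $N_v$ count the earlier rounds in which that price was posted and $v$ was active. Let $\widehat E_v\phi$ be the average of $\phi$ over the sales vectors of those rounds. With $L=C\log T$ for a large constant $C$, define

$$
\mathsf I_v(\phi)=\Big[\big(\sqrt{\widehat E_v\phi}-3\sqrt{L/N_v}\big)_+^2,\ \big(\sqrt{\widehat E_v\phi}+3\sqrt{L/N_v}\big)^2\Big].
$$

> **Algorithm 2: Tent-UCB.** Set $H=\lceil\sqrt{T/K}\rceil$. In round $t$, observe $\gamma_t$. For each price, tent, and active leaf $w$, form an interval by the first rule that applies.
>
> 1. If $N_w\ge H$, take $\mathsf I_w(\tau(\cdot,\gamma_t)\mathbf 1_{B_w})$.
> 2. If the root has count below $H$, take $[0,1]$.
> 3. Otherwise, let $v$ be the first node on the path from the root to $w$ with $N_v<H$, and let $v'$ be its parent. Take $[0,\,2h_v\max\mathsf I_{v'}(\mathbf 1_{\bar B_v})]$.
>
> For each tent, add these intervals and $[0,1/J]$. Combine the results with weights $\omega_\tau$, add $f_\emptyset(\gamma_t)$, and multiply by the price. Post the price whose interval has the largest upper endpoint.

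Rule 3 is what removes the dependence on the number of cells. A rarely observed box is charged only its thickness times the mass of its shadow, and its parent has enough data to estimate that mass. These charges sum to $\widetilde O(1)$ over the whole tree. For a fixed network, the algorithm uses polynomially many arithmetic operations in $T$.

**Theorem 3.3.** *On every rival network, Algorithm 2 with $K=\lceil T^{1/3}\rceil$ satisfies $\mathbb E[\mathrm{Reg}_T]=\widetilde O(T^{2/3})$.*

The proof is in Appendix A.2. No network admits a smaller exponent. Indeed, fix every inventory at 1, give product 1 the demand $D\,\mathbf 1\{V_t\ge p\}$ for i.i.d. valuations $V_t$, and give the other products none. This is stochastic posted pricing, whose minimax regret is $\Omega(T^{2/3})$ (Kleinberg and Leighton, 2003; Zhang et al., 2026, Appendix C).

## 4 Lower Bound

**Theorem 4.1.** *For every $k\ge1$, there is a network with $3k+1$ resources, in which each product uses at most two, with the following property. For all large $T$ and every policy:*

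*(a) some instance satisfying Assumption 2.1 has $\mathbb E[\mathrm{Reg}_T]=\Omega(T^{4k/(5k+2)})$;*

*(b) some instance satisfying Assumptions 2.1 and 2.2 has $\mathbb E[\mathrm{Reg}_T]=\Omega(T^{(3k-2)/(4k)})$.*

*In both cases, the inventory sequence is deterministic and may be disclosed in advance.*

Ten resources already force the exponent $12/17>2/3$. Adding unused resources where necessary and applying Theorem 3.1 gives the answer to our question.

**Corollary 4.2.** *The supremum of the exponent over networks with $r$ resources is $4/5-\Theta(1/r)$, with absolute implied constants. Over all networks, the supremum is $4/5$ under Assumption 2.1 alone and $3/4$ under both assumptions.*

To see what (a) requires, take about $K^2$ inventories, each with one price that is better than the rest by about $1/K$. Finding that price takes about $K^3$ rounds, so $T\approx K^5$ and the regret is about $T/K$. Each price is then best at about $K$ inventories, and its demand law must encode their locations.

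The obstacle is that the learner sees every product's sales and might read those locations directly. We split each location into two halves, each uniformly distributed. Stockouts then ensure that a round shows a function of the first half, a function of the second half, or one noisy bit. Only the bit says anything about which halves belong together. Appendix B gives the construction.

## References

- Agarwal, Dudík, Kale, Langford, and Schapire (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Auer, Cesa-Bianchi, Freund, and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Balseiro, Golrezaei, Mahdian, Mirrokni, and Schneider (2019). Contextual bandits with cross-learning. *NeurIPS*.
- Bentley (1980). Multidimensional divide-and-conquer. *Comm. ACM* 23.
- Besbes and Zeevi (2012). Blind network revenue management. *Oper. Res.* 60.
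- Blei, Gao, and Li (2007). Metric entropy of high dimensional distributions. *Proc. AMS* 135.
- Bubeck and Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.* 5.
- Dabrowska (1988). Kaplan–Meier estimate on the plane. *Ann. Statist.* 16.
- Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Foster and Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Gallego and van Ryzin (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* 45.
- Ganchev, Kearns, Nevmyvaka, and Vaughan (2009). Censored exploration and the dark pool problem. *UAI*.
- Han, Liang, Lin, Ding, and Zhang (2026). Nonparametric contextual pricing and inventory learning under censored demand. arXiv:2608.30944.
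- Jiang, Sun, and Shen (2025). Spatial supply repositioning with censored demand data. arXiv:2501.19208.
- Kleinberg and Leighton (2003). The value of knowing a demand curve. *FOCS*.
- Kuo, Sloan, Wasilkowski, and Woźniakowski (2010). On decompositions of multivariate functions. *Math. Comp.* 79.
- Slivkins (2014). Contextual bandits with similarity information. *JMLR* 15.
- Xu, Wang, Wang, and Jiang (2025). Online pricing and allocation with demand learning and fulfillment cost. arXiv:2501.18049.
- Xu, Wang, Chen, and Wang (2026). Dynamic pricing with adversarially-censored demands. arXiv:2502.06168v2.
- Zhang, Wang, and Luo (2026). Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.

## A Omitted Details in Section 3

### A.1 Omitted Details in Section 3.1

**Proof of Theorem 3.1.** By Lemma A.1, one expert, determined by the demand law, earns within $\widetilde O(1/K)$ of the best grid price at every inventory. Equation (2) and Lemma C.1 give

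$$
\mathbb E[\mathrm{Reg}_T]=\widetilde O\Big(T/K+\sqrt{KT\log|\mathcal C|}\Big).
$$

Substituting the two bounds on $\log|\mathcal C|$ and the corresponding values of $K$ proves both claims. ∎

**Lemma A.1.** *There is a set $\mathcal C$, depending only on $A$ and $K$, with $\log|\mathcal C|=\widetilde O(K^{1+r/(r+1)})$, such that every demand law has some $g\in\mathcal C$ with*

$$
\sup_{m,\gamma}|g(m,\gamma)-s(p_m,\gamma)|=\widetilde O(1/K).
$$

*For laws satisfying Assumption 2.2, a set with $\log|\mathcal C|=\widetilde O(K)$ suffices.*

*Proof.* Round demand down to $\mathcal Y=\{0,D/K,\dots,D\}^d$. This changes $s$ by $O(1/K)$ and preserves Assumption 2.2.

Write $f$ as a maximum of minima of affine functions $\ell_a$. Define boxes as in Lemma A.2, using the $y$-linear parts of the differences $\ell_a-\ell_b$. The one-sided derivative $\partial_\zeta f$ in a fixed direction $\zeta$ depends only on the signs of these differences. Hence:

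$(*)$ For fixed $\gamma$, $y_0$, and $\zeta$, the map $y\mapsto\partial_\zeta f(y+y_0,\gamma)$ is a linear combination of $O(1)$ box indicators with coefficients $O(\|\zeta\|)$.

*General laws.* For a law $\mu$ on $\mathcal Y$, let $s_\mu(\gamma)=\sum_y\mu(y)f(y,\gamma)$. Put $h=K^{-1/(r+1)}$ and $\delta=h^r$. Classify $\mu$ by its class in Lemma A.2 and by the values $\lfloor Ks_\mu\rfloor$ on an $h$-net of $[0,1]^r$ with $O(h^{-r})$ points. There are $\exp(\widetilde O(K^{r/(r+1)}))$ classes.

If $\mu$ and $\mu'$ share a class, then $|s_\mu-s_{\mu'}|\le1/K$ on the net. By $(*)$, the derivatives of $s_\mu-s_{\mu'}$ in unit directions are $\widetilde O(\delta)$. Integrating from the nearest net point gives $|s_\mu-s_{\mu'}|\le1/K+\widetilde O(h\delta)=\widetilde O(1/K)$ everywhere. Choose one representative per class, and let $\mathcal C$ contain every assignment of representatives to the $K+1$ prices.

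*Decreasing demand.* Join $0\le Y(p_{K+1})\le\dots\le Y(p_1)$ by a path in $\mathcal Y$ that raises one coordinate by $D/K$ at each step, following a fixed rule. It has at most $dK$ steps. Label a step $(y,j,m)$ if it starts at $y$, raises coordinate $j$, and lies on the leg that ends at $Y(p_m)$. Let $\nu(y,j,m)$ be $D/K$ times the probability that this step occurs.

The measure $\nu$ has mass at most $dD$. Since $f(0,\gamma)=0$,

$$
s(p_m,\gamma)=\sum_{m'\ge m}\sum_{y,j}\nu(y,j,m')\int_0^1\partial_{\mathbf e_j}f\Big(y+\frac{uD}{K}\mathbf e_j,\gamma\Big)\,du .
$$

Apply Lemma A.2 to $\nu$ with $\delta=1/K$, adding $j$ and $m'$ to the functions that define boxes. By $(*)$, the class of $\nu$ determines the right side up to $\widetilde O(1/K)$, for all $m$ and $\gamma$ at once. One representative per class gives $\mathcal C$. ∎

**Lemma A.2.** *Fix $O(1)$ real functions on a set of size $K^{O(1)}$. A box is a subset defined by restricting each function to an interval. For $\delta\in(0,1]$, the nonnegative measures of mass $O(1)$ can be split into $\exp(\widetilde O(1/\delta))$ classes so that measures in one class differ by $\widetilde O(\delta)$ on every box.*

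*Proof.* Place the sorted values of each function at the leaves of a balanced binary tree. A *canonical* box chooses one node from each tree. There are $K^{O(1)}$ canonical boxes, each point lies in $\widetilde O(1)$ of them, and each box is a disjoint union of $\widetilde O(1)$ of them.

Classify $\nu$ by the integers $\lfloor\nu(B)/\delta\rfloor$ over canonical $B$. They sum to $\widetilde O(1/\delta)$, so they have $\exp(\widetilde O(1/\delta))$ possible joint values. Measures in one class differ by at most $\delta$ on each canonical box. ∎

### A.2 Omitted Details in Section 3.2

We deduce the theorem from its supporting lemmas and then prove them.

**Proof of Theorem 3.3.** On the event $\mathcal E$ of Lemma A.3, each price's interval contains its expected revenue. The regret against the grid in a round is then at most the length of the chosen price's interval. Let $n_m$ be the number of times $p_m$ is posted. By Lemma A.4 and Cauchy–Schwarz, these lengths sum to

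$$
\sum_m\widetilde O\big(\sqrt{n_m}+H+n_m/H\big)=\widetilde O\big(\sqrt{KT}+KH+T/H\big)=\widetilde O(\sqrt{KT}).
$$

The complement of $\mathcal E$ contributes $O(1)$ in expectation. Equation (2) completes the proof. ∎

**Proof of Lemma 3.2.** For $U\subseteq[d]$, let $y^U$ equal $y$ on $U$ and $D$ elsewhere. Define

$$
f_U(y,\gamma)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f(y^V,\gamma).
$$

Möbius inversion gives $f=\sum_Uf_U$. Fix a nonempty $U=\{j_1<\dots<j_k\}$, suppress $\gamma$, and let

$$
W_l=\{y:\ y_{j_i}<\kappa_{j_i}(y^U)\text{ for all }i\le l\}.
$$

Membership in $W_l$ depends only on $y_{j_1},\dots,y_{j_l}$.

*Step 1: $f_U$ vanishes outside $W_k$.* Suppose $y_j\ge\kappa_j(y^U)$ for some $j\in U$. If $j\in V\subseteq U$, then $y^V\ge y^U$, so rivalry gives $\kappa_j(y^V)\le y_j$. Raising the $j$th demand to $D$ therefore changes no sales, and $f(y^V)=f(y^{V\setminus\{j\}})$. The terms of $f_U$ cancel in pairs.

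*Step 2: $W_l$ is visible.* Let $x=x(y,\gamma)$. We show by induction that $y\in W_l$ if and only if $x\in W_l$, and that in this case they agree on $j_1,\dots,j_l$. The case $l=0$ is trivial.

If neither vector lies in $W_{l-1}$, neither lies in $W_l$. Otherwise both do, and they agree on $j_1,\dots,j_{l-1}$. Thus $\kappa_{j_l}(y^U)$ and $\kappa_{j_l}(x^U)$ have a common value $c$. Since $y\le y^U$, rivalry gives $\kappa_{j_l}(y)\ge c$. Hence $\min\{x_{j_l},c\}=\min\{y_{j_l},c\}$, which is the claim for $l$.

*Step 3: tents.* Both $f_U$ and $-f_U$ lie in $\mathcal L$ as functions of $((y_j)_{j\in U},\gamma)$. So each of $(f_U)_+$ and $(-f_U)_+$ is a maximum of functions $t_a=(\min_i\ell_{ai})_+$ with affine $\ell_{ai}$. Apply the identity

$$
\max_at_a=\sum_{S\ne\emptyset}(-1)^{|S|+1}\min_{a\in S}t_a .
$$

It writes $f_U$ as a signed sum of functions $\tau=(\min_i\ell_i)_+$ with $\tau\le|f_U|$. By Step 1, $\tau(y)>0$ implies $y\in W_k$. Call the $\ell_i$ the *rows* of $\tau$.

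*Step 4: redundant rows.* We apply Fourier–Motzkin elimination for $l=k,\dots,2$, writing $z=y_{j_l}$. For each row in $\mathcal R_l$ that involves $z$, add its maximum over $z\in[0,D]$. For each two such rows whose $z$-coefficients have opposite signs, add the convex combination that does not involve $z$. Every new row is affine and is at least the minimum of the old rows on the domain, so $\tau$ is unchanged.

Suppose all rows of $\mathcal R_{l-1}$ are positive at $y$. Each remaining row of $\mathcal R_l$ is positive on a half-line of values of $z$. By construction, these half-lines and $[0,D]$ intersect pairwise, so they have a common point.

Repeating this argument, any $y$ at which all rows of $\mathcal R_l$ are positive agrees on $j_1,\dots,j_l$ with a point where $\tau>0$. That point lies in $W_k\subseteq W_l$, so $y\in W_l$. The function $\phi$ in the lemma therefore vanishes outside $W_l$, and Step 2 gives (3).

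Finally, write each row as $b_i(\gamma)-\lambda_i(y)$, and add a constant to both terms to make $\lambda_i\ge0$. Divide all rows by a common large constant and absorb it into $\omega_\tau$. ∎

The remaining lemmas use three properties of a tent's tree. Let $Q=(1+\log_2J)^q$, which bounds the number of length patterns $(|I_i|)_i$ at each level.

- **(P1)** For a fixed level and pattern, the boxes are disjoint and at most one node is active.
- **(P2)** If $v$ is active, then $\tau\le2h_v$ on $B_v$. Indeed, the right endpoint of each $I_i$ is within $|I_i|$ of $b_i(\gamma)$.
- **(P3)** The active leaves have disjoint boxes. Outside their union, some $\lambda_i(y)\ge\underline b_i$, so $\tau\le1/J$.

**Lemma A.3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which every average used by Algorithm 2 satisfies*

$$
\Big|\sqrt{\widehat E_v\phi}-\sqrt{\mathbb E\,\phi(Y(p_m))}\Big|\le3\sqrt{L/N_v}. \tag{4}
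$$

*On $\mathcal E$, the interval of every price $p_m$ in every round $t$ contains $R(p_m,\gamma_t)$.*

*Proof.* Each function averaged at a node $v$ of level $l\ge1$ depends only on $y_{j_1},\dots,y_{j_l}$ and vanishes outside $B_v$. For shadows, this holds because a shadow lies in the parent's box. Functions averaged at the root are constant. By (3), $\phi$ takes the same value on sales as on demand in every round counted by $N_v$. Whether a round is counted is decided before its demand is drawn, so the counted demands form an initial segment of an i.i.d. sequence.

Fix $\phi$ and a count $n\le T$. Let $a$ be the mean, $\hat a$ the average, and $\epsilon=\sqrt{L/n}$. By Lemma C.2, with probability at least $1-2e^{-L}$,

$$
(\sqrt a-\epsilon/\sqrt2)^2-\tfrac32\epsilon^2\le\hat a\le(\sqrt a+\epsilon)^2 .
$$

This implies $|\sqrt{\hat a}-\sqrt a|\le2\epsilon$.

Choose $T^{O(1)}$ inventories so that every $\tau(\cdot,\gamma)$ is uniformly within $1/T$ of the same tent at one of them. Take a union bound over these inventories and all prices, tents, nodes, and counts. For large $C$, the failure probability is at most $1/T$ and $L\ge4$. Passing to an arbitrary inventory moves each square root by at most $T^{-1/2}\le\epsilon/2$, which proves (4).

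Rule 1 now covers $\mathbb E[\tau\mathbf 1_{B_w}]$ by (4). Rule 2 does so because $\tau\le1$. Rule 3 does so by (4), (P2), and $B_w\subseteq B_v\subseteq\bar B_v$. Property (P3) finishes the proof. ∎

**Lemma A.4.** *On $\mathcal E$, if a price is posted $n$ times, then its interval lengths in those rounds sum to $\widetilde O(\sqrt n+H+n/H)$.*

*Proof.* It suffices to treat one tent. Let $\mu$ be the demand law at this price. By (P1), at most $Q$ leaves are active in a round. The terms $[0,1/J]$ contribute at most 1 in total.

*Rule 1.* By (4), the length is at most $24\sqrt{L\mu(B_w)/N_w}+36L/H$. Let $n_w$ be the final count of $w$. Property (P1) gives $\sum_w\mu(B_w)\le Q$ and $\sum_wn_w\le Qn$. The total is therefore at most

$$
48\sqrt L\sum_w\sqrt{\mu(B_w)n_w}+\frac{36QLn}{H}\le48Q\sqrt{Ln}+\frac{36QLn}{H}.
$$

*Rule 2.* It applies in at most $H$ rounds and contributes at most $QH$.

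*Rule 3.* By (4), the length is at most $4h_v\mu(\bar B_v)+144L/H$. The node $v$ is active, so its count increases in that round. It is thus used in at most $H$ rounds, by at most $Q$ leaves each time. The total is at most

$$
4QH\sum_vh_v\,\mu(\bar B_v)+\frac{144QLn}{H}.
$$

To bound the sum, fix $y$, a level $l$, and a length pattern with minimum $h$. The nodes with $y\in\bar B_v$ are those whose boxes are met as $y_{j_l}$ runs through $[0,D]$. Along this segment, each $\lambda_i$ is monotone and changes its interval at most $1/h-1$ times. At most $q/h$ nodes are therefore met.

Summing over levels and patterns gives $\sum_vh_v\mathbf 1\{y\in\bar B_v\}\le kqQ$. Integrating gives $\sum_vh_v\mu(\bar B_v)\le kqQ=\widetilde O(1)$. ∎

## B Omitted Details in Section 4

We describe the network, build a random instance for each part of Theorem 4.1, and apply Lemma B.1 to both. Notation is local to this appendix.

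### B.1 The network

The resources are $\mathsf a_i,\mathsf b_i,\mathsf c_i$ for $i\in[k]$, and $\mathsf g$. For a large even integer $J$, set

$$
N=J^k,\qquad h=\frac1{2(J+1)},\qquad\alpha=\frac h{k+1},\qquad\beta=\frac\alpha J .
$$

Products are served in six stages, in any fixed order within a stage. In each round, the market is either *closed*, with zero demand, or *open*, with the demands below. Only the demands depend on $J$.

| Stage | One product for each | Use per unit | Demand |
|---|---|---|---|
| 1 | $\mathsf a_i$ and each $\mathsf b_i$ | 1 | random |
| 2 | pair of a stage-1 resource and one of $\mathsf c_1,\dots,\mathsf c_k,\mathsf g$ | $1/2$ of each | $2\alpha$ |
| 3 | $\mathsf c_i$ | 1 | specified below |
| 4 | pair $(\mathsf c_i,\mathsf g)$ | $1/2$ of each | 2 |
| 5 | of the labels *plus* and *minus* | $2/3$ and $2$ of $\mathsf g$, respectively | random |
| 6 | resource | 1 | 1 |

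Stage 6 exhausts all stock, and outside stage 5 each unit sold uses one unit of stock in total. Let $G$ be the minimum of $\beta$ and the stock of $\mathsf g$ entering stage 5. For every inventory $\gamma$, an open market therefore has

$$
f=\begin{cases}\|\gamma\|_1+G/2&\text{if stage 5 has demand }(3\beta/2,\,0),\\ \|\gamma\|_1-G/2&\text{if stage 5 has demand }(0,\,\beta/2),\\ \|\gamma\|_1&\text{if stage 5 has demand }(0,\,0).\end{cases} \tag{5}
$$

**Inventories.** For $u\in[J]^k$ and $v\in\{0,\dots,J/2\}^k$, let $\gamma^{u,v}$ have stock $1/2+hu_i$ of $\mathsf a_i$, $1-hu_i$ of $\mathsf b_i$, $\beta v_i$ of $\mathsf c_i$, and $\beta$ of $\mathsf g$.

**Stage-1 demand.** Draw $z\in[J]^k$, $e\in\{0,1\}^k$, and $k$ sides in $\{\text{left},\text{right}\}$, uniformly and independently. The demands on $(\mathsf a_i,\mathsf b_i)$ are

$$
\big(\tfrac12+h(z_i-e_i),\ 1\big)\ \text{ if side $i$ is left},\qquad\big(1,\ 1-h(z_i-e_i+1)\big)\ \text{ if it is right}.
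$$

At $\gamma^{u,v}$, a left side exhausts both resources exactly when $z_i-e_i\ge u_i$. A right side does so exactly when $z_i-e_i<u_i$. Let $E_1$ be the event that stage 1 exhausts all its resources. Exactly one choice of sides achieves this, so

$$
\mathbb P(E_1\mid z,e)=2^{-k}. \tag{6}
$$

On $E_1$, stage-1 sales equal the known stocks, and stage 2 sells nothing. Off $E_1$, some stage-1 resource keeps at least $h=(k+1)\alpha$. Its stage-2 products then exhaust $\mathsf g$ and every $\mathsf c_i$, since each has stock at most $\alpha$. In that case $G=0$, and the entire sales vector is a function of the stage-1 demands.

We will also use the identity

$$
\sum_{e\in\{0,1\}^k}(-1)^{|e|}\mathbf 1\{z-e\ge u\}=\mathbf 1\{z=u\},\qquad|e|=\sum_ie_i. \tag{7}
$$

**Prices.** Let $\bar p_m=\frac12+\frac m{2K}$ for $m\in[K]$. Cell 1 is $[0,\bar p_1]$, and cell $m\ge2$ is $(\bar p_{m-1},\bar p_m]$. Demand depends on the price only through its cell. The market is open in cell $m$ if an independent uniform variable, shared by all cells, is at most $\theta_m$.

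### B.2 Proof of Theorem 4.1(a)

Let $K=NJ^2$ and $\theta_m=1/(2\bar p_m)$. List the $2^{-k}N^2$ pairs $(u,v)\in[J]^k\times[J/2]^k$ in a fixed order. Give each a *special cell*, chosen uniformly among the cells not given to an earlier pair with the same $u$ or the same $v$. At least $K-2N\ge K/2$ cells are available. The pairs with special cell $m$ form a partial matching $M_m$. Extend it to a bijection $\pi_m$ of $[J]^k$.

In cell $m$, put $z'=\pi_m(z)$ and draw an independent uniform $e'\in\{0,1\}^k$. The stage-3 demands are $\beta(z'_i-e'_i)$. If $(z,z')\in M_m$ and all sides are left, let $\sigma=(-1)^{|e|+|e'|}$. Otherwise let $\sigma$ be an independent fair sign. Stage 5 has demand $(3\beta/2,0)$ if $\sigma=1$ and $(0,\beta/2)$ if $\sigma=-1$. By (5), for $p$ in cell $m$,

$$
s(p,\gamma)=\theta_m\big(\|\gamma\|_1+\psi_m(\gamma)\big),\qquad\psi_m(\gamma)=\tfrac12\mathbb E[\sigma G].
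$$

**What the learner sees.** Consider an open market at $\gamma^{u,v}$, and let $E_2=\{z'-e'\ge v\}$. The pair $(z',e')$ is uniform and, by (6), independent of $E_1$. There are three cases.

1. Off $E_1$, sales are a function of the stage-1 demands.
2. On $E_1\setminus E_2$, some $\mathsf c_i$ keeps at least $\beta$ after stage 3, so stage 4 exhausts $\mathsf g$. Sales are a function of $z'-e'$.
3. On $E_1\cap E_2$, we have $G=\beta$, and sales are a function of $\sigma$.

The contribution of the first two cases to the law of sales does not depend on $M_m$ or $\pi_m$. Neither does $\rho=\mathbb P(E_1\cap E_2)$, and $\rho\ge4^{-k}$ because $v_i\le J/2$. Applying (7) twice gives

$$
\mathbb E[\sigma\mathbf 1_{E_1\cap E_2}]=\varepsilon\,\mathbf 1\{(u,v)\in M_m\},\qquad\varepsilon=8^{-k}/N .
$$

The law of sales thus depends on the instance only through whether $m$ is special for $(u,v)$. The divergence from the ordinary law to the special one is at most

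$$
-\frac\rho2\log\Big(1-\frac{\varepsilon^2}{\rho^2}\Big)\le\frac{\varepsilon^2}\rho\le\frac1{16N^2}.
$$

Mixing in the closed market cannot increase it.

Every price in an ordinary cell earns at most $\|\gamma^{u,v}\|_1/2$. The right endpoint of the special cell exceeds this by $\Delta=\beta\varepsilon/4=\Omega(1/K)$.

**Assumption 2.1.** Let $\gamma\in[0,1]^r$ be arbitrary. Fair signs contribute nothing to $\psi_m$, so

$$
\psi_m(\gamma)=\frac{8^{-k}}{2N}\sum_{(z,z')\in M_m}\ \sum_{e,e'}(-1)^{|e|+|e'|}\,G,
$$

where $G$ is evaluated with all sides left. Put $t_i=(\gamma_{\mathsf a_i}-1/2)/h$. Stage 1 leaves $h(t_i-z_i+e_i)_+$ of $\mathsf a_i$, and stages 2–5 request at most $h$ of it in total. So $G$ depends on $e_i$ only through $\min\{1,(t_i-z_i+e_i)_+\}$.

The inner sum therefore vanishes unless $|t_i-z_i|<1$ for every $i$. This leaves at most $2^k$ values of $z$, each with at most one partner $z'$. It also requires $t_i>0$, and hence $\|\gamma\|_1>1/2$. Each inner sum is at most $4^k\beta$ in absolute value, so $|\psi_m|\le\beta/(2N)$. Together these give

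$$
|\psi_m(\gamma)|\le\eta\|\gamma\|_1,\qquad\eta=\frac\beta N\le\frac1{4K}.
$$

Since $\bar p_{m+1}-\bar p_m=1/(2K)\ge\eta(\bar p_m+\bar p_{m+1})$, we have $\theta_{m+1}(1+\eta)\le\theta_m(1-\eta)$. Thus $s(\cdot,\gamma)$ is nonincreasing.

**Conclusion.** Lemma B.1 gives regret $\Omega(N^4)=\Omega(J^{4k})$ within $KN^4=J^{5k+2}$ rounds. Take the largest even $J$ with $J^{5k+2}\le T$, and repeat the last inventory in the remaining rounds, which add nonnegative regret. ∎

### B.3 Proof of Theorem 4.1(b)

Let $K=N$, and draw a uniform bijection $\pi:[J]^k\to[K]$. Use the inventories $\gamma^{u,0}$ for a fixed list of $N/2$ distinct values of $u$. The special cell of $u$ is $\pi(u)$. Given the earlier special cells, it is uniform on at least $K/2$ cells.

Stage 3 has zero demand. Let $\sigma=(-1)^{|e|}$ if all sides are left, and an independent fair sign otherwise. Stage 5 has demand $(3\beta\chi_m/2,0)$ in cell $m$, where an independent fair coin selects one of two definitions:

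- all $\chi_m$ equal a single independent fair bit; or
- $\chi_m=1$ for $m<\pi(z)$, $\chi_m=(1+\sigma)/2$ for $m=\pi(z)$, and $\chi_m=0$ for $m>\pi(z)$.

**What the learner sees.** At $\gamma^{u,0}$, we have $G=\beta\mathbf 1_{E_1}$. Sales are a function of the stage-1 demands off $E_1$, and of $\chi_m$ on $E_1$. By (6) and (7),

$$
\mathbb P(\chi_m=1\mid E_1)=\eta_m+\delta\,\mathbf 1\{\pi(u)=m\},\qquad\eta_m=\frac14+\frac{N-m+1/2}{2N},\qquad\delta=\frac{2^{-k-2}}N .
$$

Again the law depends on the instance only through whether $m$ is special. Both possible probabilities lie in $[1/4,13/16]$. Bounding the divergence by the $\chi^2$-divergence gives at most $2^{-k}\cdot8\delta^2\le1/(16N^2)$.

An open market in an ordinary cell has expected sales $S_m=3k/2+\beta+2^{-k-1}\beta\eta_m$. A special cell adds $2^{-k-1}\beta\delta$. Set $\theta_m=1/(2\bar p_mS_m)\le1$. Ordinary cells then earn at most $1/2$, and the right endpoint of the special cell exceeds this by at least some $\Delta=\Omega(J^{-2}/N)$.

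**Assumptions 2.1 and 2.2.** We have $S_m\ge1$ and $0\le S_m-S_{m+1}\le1/(2N)=\bar p_{m+1}-\bar p_m$. Hence $\bar p_mS_m$ is nondecreasing and $\theta_m$ is nonincreasing. Since $\chi_m$ is also nonincreasing, Assumption 2.2 holds.

By (5), total sales in an open market at any $\gamma$ are $\|\gamma\|_1+\chi_mG/2$, where $G$ does not depend on $m$. So Assumption 2.1 holds as well.

**Conclusion.** Lemma B.1 gives regret $\Omega(N^4\Delta)=\Omega(J^{3k-2})$ within $J^{4k}$ rounds. Take the largest even $J$ with $J^{4k}\le T$, and finish as in part (a). ∎

### B.4 One special cell per inventory

**Lemma B.1.** *Let $K\ge8$. Consider a random instance and a fixed list $\Gamma$ of inventories, each with a special cell, such that:*

1. *given the earlier special cells, the next one is uniform on at least $K/2$ cells;*
2. *for each inventory in $\Gamma$ and each cell, the law of sales is a fixed $\nu_1$ if the cell is special and a fixed $\nu_0$ otherwise, with $\mathrm{KL}(\nu_0\|\nu_1)\le1/(16N^2)$;*
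3. *every price outside the special cell has regret at least $\Delta$.*

*Present each inventory for $n=KN^2$ consecutive rounds. Then every policy has expected regret at least $|\Gamma|\,n\Delta/2$ on some realization of the instance.*

*Proof.* Fix a block, and condition on the earlier special cells and the history. By condition 2, the history gives no further information about the current special cell, which remains uniform on at least $K/2$ cells.

Let $n_m$ count the plays in cell $m$ during the block. Write $\mathbb E_m$ for expectation when $m$ is special, and $\mathbb E_0$ when every cell follows its ordinary law. The chain rule and Pinsker's inequality give

$$
\mathbb E_mn_m\le\mathbb E_0n_m+n\sqrt{\frac{\mathbb E_0n_m}{32N^2}} .
$$

The average of $\mathbb E_0n_m$ over the possible cells is at most $2n/K=2N^2$. By concavity, the average of the right side is at most $2n/K+n/4\le n/2$. Each block therefore costs at least $n\Delta/2$ in expectation. Summing over blocks and choosing a realization at least as bad as the average proves the lemma. ∎

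## C Auxiliary Lemmas

**Lemma C.1 (EXP4; Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2).** *Consider $K+1$ actions, rewards in $[0,1]$, and a finite set $\Pi$ of experts. Rewards and advice may depend on the past. For each fixed expert, the expected total reward of its recommendations exceeds that of EXP4 by $O(\sqrt{KT\log|\Pi|})$.*

**Lemma C.2 (Bernstein's inequality).** *Let $\hat a$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $a$. For every $L>0$, with probability at least $1-2e^{-L}$,*

$$
|\hat a-a|\le\sqrt{2aL/n}+L/n .
$$
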